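# What Source Knowledge Is Worth under Local Differential Privacy: Hamming and Hierarchical Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally differentially private (DP) mechanism can be tuned to the distribution of its input. We ask how much more leakage a single untuned mechanism needs if, after decoding, it must match the distortion of the best tuned $\epsilon$-DP mechanism for every source. For Hamming distortion, leakage $2\epsilon$ suffices on every finite alphabet, and no smaller leakage suffices on all of them. For categories arranged in a hierarchy of depth $K$, we give an explicit sufficient leakage $\Gamma_K(\epsilon)$. For every $K$ and $\epsilon>0$ it is also necessary under tree distortion, in the limit of large branching. It equals $(K+1)\epsilon+O_K(1)$ at low privacy, and its slope at $\epsilon=0$ grows as $\sqrt{3\pi K/2}$. The decoder uses the source distribution, but for $N$ i.i.d. records it can learn it from the released data, with excess distortion $O(N^{-1/2})$ for a fixed problem. For absolute error on $M$ ordered symbols and fixed $\epsilon$, the required leakage is $\Theta(\log M)$. On an interval it is infinite.

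## I. Introduction

Consider a publisher who randomizes each record of a categorical dataset under local DP and wants the records to be reproduced with small distortion. Kalantari, Sankar and Sarwate [1] studied this tradeoff when the source distribution is known only to lie in a *source set*. If the convex hull of that set contains the uniform distribution on $M$ symbols (their Class I), Hamming distortion $D<1-1/M$ requires leakage $\log\frac{(M-1)(1-D)}{D}$. A publisher who knows which symbols are rare can suppress them and do far better. In that model, source knowledge can save an amount of leakage that grows as $\log M$.

The model of [1] takes the released symbol at face value. However, a receiver who holds many reports can estimate the source from them and decode each report accordingly. This costs no privacy and needs no interaction with the data owners. We determine how far it can improve the tradeoff. Equivalently, we measure the value of having source knowledge *at the time of randomization*. We do so for Hamming distortion, and then for hierarchical data and bounded continuous data, both raised as future directions in [1].

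### A. Our Contributions

Call a mechanism *$\epsilon$-universal* if, for every source, it can be decoded to a distortion no larger than that of the best $\epsilon$-DP mechanism designed for that source.

1. **Hierarchical distortion.** We construct one mechanism, of leakage $\Gamma_K(\epsilon)$, that is $\epsilon$-universal for all hierarchical distortions of depth $K$ (Theorem 1). Under tree distortion, a lower bound matches it as the branching grows (Theorem 2).

2. **Hamming distortion.** Since $\Gamma_1(\epsilon)=2\epsilon$, with decoding every source set needs at most twice the leakage of its hardest single member. For an explicit Class I set, this removes the $\log M$ term of [1], and the factor 2 is tight as $M\to\infty$ (Corollary 1).

3. **Unknown sources.** For i.i.d. records, the same guarantee holds up to a vanishing term when the receiver does not know the source either. The lower bound applies to all noninteractive local schemes (Theorem 3).

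4. **Ordered data.** Under absolute error, no bound independent of the alphabet size is possible (Theorem 4).

### B. Related Work

For a known source, Ghazi et al. showed that randomized response on the most likely symbols is optimal under Hamming distortion [2]. They later treated regression losses on the line [3]. Such tuned mechanisms are our benchmark, and Lemma 1 gives the version for trees that we need as a tool.

Serving all priors through one mechanism and a prior-dependent decoder is the idea of Ghosh, Roughgarden and Sundararajan [4]. They showed that this costs nothing for a count query. Brenner and Nissim [5, Sec. 3] showed that it is impossible at unchanged leakage, already for one record with three values under Hamming distortion, and they suggested studying approximate versions. The recent preprint [6] bounds a price of universality for one locally private state, measured as value lost at a fixed privacy level. We allow no loss of utility and determine the extra leakage. To our knowledge this quantity had not been determined, even for Hamming distortion.

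Our mechanism is a staircase mechanism [7], and it thresholds a linear statistic, as PrivUnit [8] does. For $K=1$ it is equivalent to symmetric unary encoding, or basic RAPPOR [9], [10]. Gonze et al. [11] compute the guessing probabilities of unary encoding and randomized response under a uniform prior. The case $K=1$ of Lemma 2 can also be obtained by comparing their formulas. Our converse uses the rank formula for Gini's mean difference, in the spirit of bounds on the variation of bounded martingales [12].

## II. Preliminaries and Problem Setup

Logarithms are natural, and $t_+=\max\{t,0\}$. For $\epsilon>0$ we write
$$\lambda=e^\epsilon,\qquad p=\frac1{\lambda+1},\qquad \tau=1-2p=\tanh\frac\epsilon2 .$$
The symbol $T_k$ denotes a sum of $k$ independent uniform variables on $[0,1]$, independent of all other variables present, with $T_0=0$.

### A. Distortion measure

Let $\mathcal X=\{1,\dots,B\}^K$, with $B\ge2$ and $K\ge1$, and let $M=|\mathcal X|$. The *node* $v_j(x)$ is the set of symbols that agree with $x$ in the first $j$ coordinates. The nodes form a tree with root $\mathcal X$, whose leaves are the singletons.

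**Definition 1.** A distortion is *hierarchical* if, for some weights $\omega_j(x)\ge0$,
$$d(x,\hat x)=\sum_{j=1}^K\omega_j(x)\,\mathbf 1\{\hat x\notin v_j(x)\}.$$
The *tree distortion* has all weights equal to 1.

For $K=1$, tree distortion is Hamming distortion on $M=B$ symbols.

### B. Local differential privacy and universality

A mechanism $Q$ is a channel from $\mathcal X$ to an arbitrary output space. It is $\epsilon$-DP if $Q(E|x)\le e^\epsilon Q(E|x')$ for all events $E$ and inputs $x,x'$. Its *leakage* is the least such $\epsilon$.

For $X\sim P$, let $D(P,Q)$ be the infimum of $\mathbb E\,d(X,\hat X)$ over all decoders that produce $\hat X$ from the output of $Q$. Let $D^*(P,\epsilon)$ be the infimum of $D(P,Q)$ over $\epsilon$-DP mechanisms.

**Definition 2.** A mechanism $Q$ is *$\epsilon$-universal for $d$* if $D(P,Q)\le D^*(P,\epsilon)$ for every $P$. The infimum of the leakages of such mechanisms is $u(d,\epsilon)$.

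### C. The threshold mechanism

Let $V_1,\dots,V_K$ be independent and uniform on $[-1,1]$. For $0<\sigma<1$ define
$$\Lambda_K(\sigma)=1+\frac{K\sigma}{\mathbb E(V_1+\dots+V_K-K\sigma)_+},\qquad \Gamma_K(\epsilon)=\log\Lambda_K(\tau).$$
The function $\Lambda_K$ is continuous and increasing. Put $s=Kp$. Since $\sum_j V_j$ has the law of $K-2T_K$,
$$e^{\Gamma_K(\epsilon)}=\frac{\mathbb E(T_K-s)_+}{\mathbb E(s-T_K)_+}.\tag{1}$$
Let $\ell(t)=a+b\,\mathbf 1\{t\le s\}$, where $a,b>0$ are determined by $(a+b)/a=e^{\Gamma_K(\epsilon)}$ and $\mathbb E\,\ell(T_K)=1$.

**Definition 3.** The *threshold mechanism* $Q_{K,\epsilon}$ outputs a number $W_v\in[0,1]$ for each nonroot node $v$. On input $x$, these numbers have joint density
$$\ell\big(w_{v_1(x)}+\dots+w_{v_K(x)}\big).$$

The density takes the two values $a$ and $a+b$, so the leakage is $\Gamma_K(\epsilon)$.

**Remark 1.** The set $H=\{x:\sum_jW_{v_j(x)}\le s\}$ is a sufficient statistic, so one may release $H$ instead. For $K=1$ we have $a=1/\lambda$ and $a+b=\lambda$. Then $H$ contains the input with probability $1-p$, and each other symbol independently with probability $p$. This is unary encoding.

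## III. Main Results

**Theorem 1.** *For all $B\ge2$, $K\ge1$ and $\epsilon>0$, the mechanism $Q_{K,\epsilon}$ is $\epsilon$-universal for every hierarchical distortion $d$. Hence $u(d,\epsilon)\le\Gamma_K(\epsilon)$.*

The proof is in Sections V-A to V-D. The mechanism is calibrated only to distinguish two sibling nodes with error probability $p$. We show that this already suffices to choose among any number of candidates, at all levels at once.

**Theorem 2.** *Let $d_{B,K}$ be the tree distortion and let $\eta\ge0$. Suppose that $Q$ has leakage at most $\epsilon'$ and that $D(P,Q)\le D^*(P,\epsilon)+\eta$ for every $P$. Then*
$$e^{\epsilon'}\ge\Lambda_K(\sigma)\quad\text{whenever}\quad \sigma:=\Big(1-\frac1B\Big)\Big(\tau-2\eta-\frac{(K-1)e^{\epsilon'}}B\Big)>0.\tag{2}$$
*Consequently, for all $K\ge1$ and $\epsilon>0$,*
$$\lim_{B\to\infty}u(d_{B,K},\epsilon)=\Gamma_K(\epsilon).$$

The proof is in Section V-E.

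We next return to source sets under Hamming distortion, with $D>0$. As in [1], let $\epsilon^*(\mathcal P,D)$ be the least leakage of a mechanism whose undecoded output has distortion at most $D$ for all $P\in\mathcal P$. Let $\epsilon^{\rm dec}(\mathcal P,D)$ be the infimum of the leakages of mechanisms with $D(P,Q)\le D$ for all $P\in\mathcal P$.

**Corollary 1.** *Let $\epsilon_0=\sup_{P\in\mathcal P}\epsilon^*(\{P\},D)$. For every source set on a finite alphabet,*
$$\epsilon_0\le\epsilon^{\rm dec}(\mathcal P,D)\le\min\{2\epsilon_0,\ \epsilon^*(\mathcal P,D)\}.$$
*Let $\mathcal P_M$ consist of the uniform distributions on the two-element subsets of $\{1,\dots,M\}$, and fix $0<D<1/2$. Then $\epsilon_0=\log\frac{1-D}D$, and*
$$\epsilon^*(\mathcal P_M,D)=\epsilon_0+\log(M-1),\qquad \lim_{M\to\infty}\epsilon^{\rm dec}(\mathcal P_M,D)=2\epsilon_0 .$$

The proof is in Section V-F.

**Remark 2.** For compact convex $\mathcal P$, the minimax theorem gives $\epsilon^*(\mathcal P,D)=\epsilon_0$, so decoding gains nothing. The gain comes from nonconvex knowledge, such as knowing a distribution only up to its labels. An undecoded mechanism must serve the whole convex hull [1, Lemma 2], whereas a decoded one need not.

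The decoder does not have to be told $P$. A *noninteractive $\epsilon'$-DP scheme* draws public randomness, passes the records independently through $\epsilon'$-DP mechanisms, and decodes all reports jointly. The mechanisms may depend on the public randomness and on the index of the record.

**Theorem 3.** *Let $N\ge2$ records be drawn i.i.d. from $P$.*

*(a) Let $d$ be hierarchical, and pass each record through $Q_{K,\epsilon}$. There is a joint decoder, not depending on $P$, whose expected distortion per record is at most*
$$D^*(P,\epsilon)+\frac C{\sqrt{N-1}}$$
*for every $P$. The constant $C$ depends only on $B,K,d,\epsilon$. For Hamming distortion with $K=1$, one may take $C=(\lambda/\tau)\sqrt{2\log(2M)}$.*

*(b) If a noninteractive $\epsilon'$-DP scheme has expected tree distortion per record at most $D^*(P,\epsilon)+\eta$ for every $P$, then (2) holds.*

The proof is in Section V-G. Our last result applies Definition 2 to ordered alphabets.

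**Theorem 4.** *Let $d(x,\hat x)=|x-\hat x|$ on $\{1,\dots,M\}$, let $\epsilon>0$, and put $L=1+\lceil8/\tau\rceil$. Then*
$$\frac{3\tau^2}{32}\lfloor\log_LM\rfloor\le u(d,\epsilon)\le\epsilon+\log M .$$
*For absolute error on $[0,1]$, no mechanism of finite leakage is $\epsilon$-universal.*

The proof is in Section V-H.

## IV. Illustration of Results

If $\lambda\ge K-1$, then $s\le1$ and $\mathbb E(s-T_K)_+=s^{K+1}/(K+1)!$. In this range (1) becomes
$$e^{\Gamma_K(\epsilon)}=1+\frac{(K+1)!}{2K^K}(\lambda-1)(\lambda+1)^K .$$
Thus $\Gamma_1(\epsilon)=2\epsilon$ for all $\epsilon$, and $\Gamma_K(\epsilon)=(K+1)\epsilon+O_K(1)$ as $\epsilon\to\infty$. Table I lists some values.

**Table I.** Leakage needed to match every tuned $\epsilon$-DP mechanism, for large $B$.

| $\epsilon$ | $\Gamma_1$ | $\Gamma_2$ | $\Gamma_3$ | $\Gamma_4$ |
|---|---|---|---|---|
| $\log 3\approx1.10$ | 2.20 | 3.22 | 4.06 | 4.80 |
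| $\log 9\approx2.20$ | 4.39 | 6.40 | 8.18 | 9.84 |
| $\log 19\approx2.94$ | 5.89 | 8.59 | 11.07 | 13.42 |

As $\epsilon\to0$, the ratio $\Gamma_K(\epsilon)/\epsilon$ tends to $K/\mathbb E|V_1+\dots+V_K|$. This equals 2 for $K=1$ and 3 for $K=2$. By the central limit theorem it is asymptotic to $\sqrt{3\pi K/2}$ for large $K$.

For the set $\mathcal P_M$ of Corollary 1, take $M=10^6$ and $D=0.1$. A publisher who knows the source needs leakage 2.20. One who does not needs 16.01 in the model of [1]. With decoding the requirement falls to 4.39, and the lower bound (12) below agrees to the digits shown.

## V. Proofs

### A. The tuned benchmark

A *codebook* is a nonempty set $S\subseteq\mathcal X$. Write $n_v=|S\cap v|$, and call $v$ *occupied* if $n_v\ge1$. For a node $v$ at level $j\ge1$, put $\pi_v=\sum_{x\in v}P_x\omega_j(x)$. Define
$$\rho_S(v)=\frac{n_v+(\lambda-1)\mathbf 1\{n_v\ge1\}}{|S|+\lambda-1},\qquad G_S(P)=\sum_v\pi_v\rho_S(v),$$
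where sums over $v$ exclude the root.

**Lemma 1.** $D^*(P,\epsilon)\ge\sum_v\pi_v-G^*$, *where* $G^*=\max_SG_S(P)$.

*Proof.* Absorbing the decoder, we may assume that the $\epsilon$-DP mechanism $Q$ has outputs in $\mathcal X$. Let $\mu(y)=\min_xQ(y|x)$, regarded as a measure, and let $\beta=1-\mu(\mathcal X)$. Then $Q(v|x)\le\lambda\mu(v)$ and $Q(v|x)\le\mu(v)+\beta$. It therefore suffices to show
$$\sum_v\pi_v\big[\mu(v)+\min\{(\lambda-1)\mu(v),\beta\}\big]\le G^*.\tag{3}$$
If $\beta=0$, the left side is $\sum_y\mu(y)G_{\{y\}}(P)\le G^*$. So assume $\beta>0$.

Every nonnegative integer-valued measure $k$ on $\mathcal X$ satisfies
$$\sum_v\pi_v\big[k(v)+(\lambda-1)\mathbf 1\{k(v)\ge1\}\big]\le\big(k(\mathcal X)+\lambda-1\big)G^*.\tag{4}$$
This is immediate when $k$ is the indicator of a set. Each further copy of a symbol $y$ adds $G_{\{y\}}(P)$ to the left side and $G^*$ to the right.

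Now use systematic sampling [13]. Lay intervals of lengths $t(y)=(\lambda-1)\mu(y)/\beta$ end to end in lexicographic order. Let $k(y)$ count the points of a uniformly shifted integer lattice in the interval of $y$. Each node corresponds to an interval, so $\mathbb E\,k(v)=t(v)$ and $\Pr\{k(v)\ge1\}=\min\{t(v),1\}$. Taking expectations in (4) and multiplying by $\beta/(\lambda-1)$ gives (3). ∎

### B. Choosing among many candidates at one level

Under $Q_{K,\epsilon}$, each weight on the path of the input has density
$$\phi(w)=\mathbb E\,\ell(w+T_{K-1}),\qquad 0\le w\le1.$$
By (1), $\mathbb E[(T_K-s)\ell(T_K)]=0$. By symmetry among the $K$ weights, $\phi$ has mean $p$.

The next lemma bounds the probability that such a weight is smaller than $k$ independent uniform competitors.

**Lemma 2.** *For every integer $k\ge0$,*
$$\alpha_k:=\int_0^1(1-w)^k\phi(w)\,dw\ge\frac\lambda{\lambda+k}.$$

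*Proof.* Equality holds for $k=0,1$, so let $k\ge2$. Put
$$\gamma=\phi(1),\qquad g=\phi-\gamma,\qquad F(w)=\int_w^1g .$$
The function $g$ is nonnegative and nonincreasing. Extend it by zero to $w>1$.

*Step 1: a hazard rate bound.* We claim that
$$g(0)=(\lambda+1)F(0),\qquad g(w)\ge(\lambda+1)F(w).\tag{5}$$
For $K=1$ we have $g=b\,\mathbf 1_{[0,p]}$, and (5) is clear.

For $K\ge2$, let $f$ be the density of $T_{K-1}$. Then $g(w)=b\int_w^1f(s-t)\,dt$. Hence $g(w)/g(0)$ is the probability that the first of $K$ uniform variables exceeds $w$, given that their sum is $s$. That variable has conditional mean $s/K=p$, which gives the equality in (5).

Marginals of log-concave functions are log-concave [14], so $f$ and $g$ are log-concave. Therefore $g(0)g(w+t)\le g(w)g(t)$ for $w,t\ge0$. Integrating over $t$ gives $g(0)F(w)\le g(w)F(0)$, which completes (5).

*Step 2: reduction to a pointwise inequality.* Define
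$$r=g-(\lambda+1)F\ge0,\qquad R(w)=\int_0^wr,\qquad \bar R(w)=\int_w^1r,\qquad \kappa=R(1).$$
The mass and mean of $\phi$ give $F(0)=1-\gamma$ and $\int_0^1F=p-\gamma/2$. Hence $\kappa=\gamma(\lambda-1)/2$. Integration by parts gives
$$\frac{1-\alpha_k}k=\frac\gamma{k+1}+\int_0^1F(w)(1-w)^{k-1}dw,$$
$$1-\gamma=\int_0^1\big[g(w)(1-w)^{k-1}+(k-1)F(w)(1-w)^{k-2}\big]dw .$$
Combining the two,
$$\begin{aligned}1-\frac{\lambda+k}k(1-\alpha_k)&=\int_0^1\big[r(w)(1-w)^{k-1}+(k-1)wF(w)(1-w)^{k-2}\big]dw-\frac{2\kappa}{k+1}\\&=\int_0^1\big[R(w)+wF(w)-\kappa w(2-w)\big](k-1)(1-w)^{k-2}\,dw .\end{aligned}$$
The lemma asserts that this quantity is nonnegative. Since $\kappa=R+\bar R$, it is enough to prove
$$(1-w)^2R(w)+wF(w)-w(2-w)\bar R(w)\ge0.\tag{6}$$

*Step 3: proof of (6).* Fix $w$ and put $y=F(w)$. If $y=0$, then $\bar R(w)=0$ and (6) holds. Otherwise put $g_0=g(w)$ and $c=(\lambda+1)y/g_0$. By (5), $0<c\le1$.

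By convexity, $F(t)\ge(y-g_0(t-w))_+$. Since $F(1)=0$, the right side reaches zero by $t=1$. So $\int_w^1F\ge y^2/(2g_0)$, and
$$\bar R(w)\le y\,(1-c/2).$$
On $[0,w]$ we have $g\ge g_0$ and $r\ge0$, so $r\ge g\cdot\big(1-(\lambda+1)F/g_0\big)_+$. Also $F(0)\ge g_0/(\lambda+1)$ by (5). Substituting $z=F(t)$,
$$R(w)\ge\int_y^{g_0/(\lambda+1)}\Big(1-\frac{(\lambda+1)z}{g_0}\Big)dz=\frac{y(1-c)^2}{2c}.$$
The left side of (6) is therefore at least
$$y\Big[\frac{(1-w)^2(1-c)^2}{2c}+w-w(2-w)\Big(1-\frac c2\Big)\Big]=\frac{y\,(1-w-c)^2}{2c}\ge0.\qquad∎$$

### C. Combining two levels

The decoder will pass scores up the tree, with smaller scores winning. At each node it must merge the node's own weight with the best score from below. The next lemma provides a rule that does so without losing the evidence in either.

**Lemma 3.** *Let $n\ge1$, let $W,\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$, and let $m=\min_k\xi_k$. There is a function $\Theta_n:[0,1]^2\to[0,1]$, nondecreasing in each argument, such that $Z=\Theta_n(W,m)$ has the law of $m$. Moreover, for all $z,\theta\in[0,1]$ and all bounded nonincreasing $\psi$,*
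$$\mathbb E[\mathbf 1\{Z\le z\}\psi(W)]\ge\mathbb E[\mathbf 1\{m\le z\}\psi(\xi_1)],\tag{7}$$
$$\mathbb E[\mathbf 1\{Z\le z\}\psi(W+\theta m)]\ge\mathbb E[\mathbf 1\{m\le z\}\psi(W+\theta m)].\tag{8}$$

*Proof.* For $z<1$, the function $h\mapsto\Pr\{W+m>h\mid W>z\}$ decreases continuously and strictly from 1 to 0 on $[z,2]$. Let $h(z)$ be the point of that interval where it equals $(1-z)^{n-1}$. For fixed $h$ this conditional probability is nondecreasing in $z$, so $h(z)$ is nondecreasing.

The sets
$$A_z=\{(w,m):\ w\le z\ \text{ or }\ w+m\le h(z)\},\qquad A_1=[0,1]^2,$$
are thus nested and downward closed, and $A_z$ has probability $1-(1-z)^n$. Put $\Theta_n(w,m)=\inf\{z:(w,m)\in A_z\}$. Since the probability of $A_z$ is continuous in $z$, the event $\{Z\le z\}$ equals $A_z$ up to a null set. Hence $Z$ has the law of $m$. Both inequalities are equalities at $z=1$, so fix $z<1$ and write $h=h(z)$.

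For (7), compare the distribution of $W$ restricted to $A_z$ with that of $\xi_1$ restricted to $\{m\le z\}$. They have equal mass, and both have density 1 on $[0,z]$. On $(z,1]$ the first density is nonincreasing and the second is constant. Their difference changes sign at most once, from positive to negative, which gives (7).

For (8), the part of $\{m\le z\}$ outside $A_z$ is
$$C_0=\{m\le z<w,\ w+m>h\}.$$
The part of $A_z$ outside $\{m\le z\}$ is the disjoint union of
$$C_1=\{w\le z<m,\ w+m>h\},\qquad C_2=\{m>z,\ w+m\le h\}.$$
Let $t_0=h-(1-\theta)z$. Then $w+\theta m\ge t_0$ on $C_0$, and $w+\theta m\le t_0$ on $C_2$. The two events in (8) have equal probability, so we may subtract a constant from $\psi$ and assume $\psi(t_0)=0$. The contribution of $C_2$ is then nonnegative.

Swapping coordinates maps $C_0$ onto $C_1$. Let $f$ be the density of $m$, which is nonincreasing. For $(w,m)\in C_0$ we have $w>m$ and $\psi(w+\theta m)\le0$, so
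$$\psi(m+\theta w)f(w)\ge\psi(w+\theta m)f(w)\ge\psi(w+\theta m)f(m).$$
Thus $C_1$ contributes at least as much as $C_0$, which proves (8). ∎

### D. Proof of Theorem 1: Achievability

Fix a codebook $S$. The decoder assigns to occupied nodes, from the leaves upward, a *champion* $Y_v\in S\cap v$ and a *score* $Z_v$.

- An occupied leaf is its own champion and has score $Z_v=W_v$.
- At an occupied internal node $v$, let $m_v$ be the least score among its occupied children. Let $Y_v$ be the champion of the child that attains it. If $v$ is not the root, set $Z_v=\Theta_{n_v}(W_v,m_v)$.

The output $\hat X$ is the champion of the root.

**Lemma 4.** *For every input $x$ and every level $1\le i\le K$,*
$$\Pr\{\hat X\in v_i(x)\mid X=x\}\ge\rho_S(v_i(x)).$$

*Proof.* Write $v_j=v_j(x)$, $n_j=n_{v_j}$ and $n=n_0=|S|$. Let $J$ be the last level with $n_J\ge1$. The claim is trivial if $i>J$ or $n=1$, so assume $i\le J$ and $n\ge2$.

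All expectations below are under the reference law in which the $W_v$ are i.i.d. uniform. By Lemma 3 and induction, $Z_v$ and $m_v$ then each have the law of the minimum of $n_v$ uniforms. In particular, ties have probability zero.

We compare the decoder with a contest at a single level. Let $\xi_1,\dots,\xi_n$ be fresh independent uniforms. Let $\mu_j=\min_{k\le n_j}\xi_k$, attained at index $I_j$. Put
$$\mathcal E_j=\{Y_{v_j}\in v_i\},\qquad \mathcal F_j=\{I_j\le n_i\},\qquad \Sigma_j=W_{v_j}+\dots+W_{v_J}.$$
Both events are certain when $j\ge i$.

We prove the following two inequalities for $j=J,J-1,\dots,1$, for all $z\in[0,1]$ and all bounded nonincreasing $\psi$:
$$\mathbb E[\mathbf 1\{\mathcal E_j,\,Z_{v_j}\le z\}\psi(\Sigma_j)]\ge\mathbb E[\mathbf 1\{\mathcal F_j,\,\mu_j\le z\}\psi(\xi_1+T_{J-j})],\tag{9}$$
$$\mathbb E[\mathbf 1\{\mathcal E_{j-1},\,m_{v_{j-1}}\le z\}\psi(\Sigma_j)]\ge\mathbb E[\mathbf 1\{\mathcal F_{j-1},\,\mu_{j-1}\le z\}\psi(\xi_1+T_{J-j})].\tag{10}$$

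*Claim 1: (9) holds at $j=J$.* If $v_J$ is a leaf, it is an equality. Otherwise it is (7).

*Claim 2: (9) at $j$ implies (10) at $j$.* Let $m'$ be the least score of the other occupied children of $v_{j-1}$, with $m'=1$ if there are none. It is independent of the weights in the subtree of $v_j$, and it has the law of $\min_{n_j<k\le n_{j-1}}\xi_k$. Condition the two sides of (10) on a common value $m'$ of these two variables.

If $j\le i$, the two events in (10) become those in (9), with $z$ replaced by $\min\{z,m'\}$. If $j>i$, they become those in (9), with $z$ replaced by 1 when $m'\le z$ and unchanged otherwise. In each case (9) applies.

*Claim 3: for $j\ge2$, (10) at $j$ implies (9) at $j-1$.* Write $W=W_{v_{j-1}}$, $\Theta=\Theta_{n_{j-1}}$ and $\mu=\mu_{j-1}$. The weight $W$ is independent of $(\mathcal E_{j-1},m_{v_{j-1}},\Sigma_j)$. Given $W$, the event $\{Z_{v_{j-1}}\le z\}$ is an upper bound on $m_{v_{j-1}}$, because $\Theta$ is monotone. Apply (10) with that bound and the function $\psi(W+\cdot)$. The left side of (9) at $j-1$ is then at least
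$$\mathbb E[\mathbf 1\{\mathcal F_{j-1},\,\Theta(W,\mu)\le z\}\,\psi(W+\xi_1+T_{J-j})].$$

Put $\theta=(1-\xi_1)/(1-\mu)$, so that $\xi_1=\theta\mu+1-\theta$. The index $I_{j-1}$ is independent of $\mu$. Given both, $\theta$ equals 1 if $I_{j-1}=1$ and is uniform on $[0,1]$ otherwise. So the pair $(I_{j-1},\theta)$ is independent of $\mu$.

Condition on $(I_{j-1},\theta,T_{J-j})$, which determines $\mathcal F_{j-1}$. By (8), the last expectation is at least
$$\mathbb E[\mathbf 1\{\mathcal F_{j-1},\,\mu\le z\}\,\psi(W+\xi_1+T_{J-j})].$$
Here $W+T_{J-j}$ is a copy of $T_{J-j+1}$ independent of the $\xi_k$. This proves Claim 3 and completes the induction.

Finally, apply (10) with $j=1$, $z=1$ and $\psi(t)=\mathbb E\,\ell(t+T_{K-J})$. The decoder ignores the weights of the unoccupied nodes $v_{J+1},\dots,v_K$. By Definition 3, the left side is therefore $\Pr\{\hat X\in v_i\mid X=x\}$. The right side is $\mathbb E[\mathbf 1\{I_0\le n_i\}\phi(\xi_1)]$.

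If $\xi_1$ has density $\phi$, index 1 is the minimizer with probability $\alpha_{n-1}$, and the other indices are equally likely. By Lemma 2, the right side equals
$$1-(1-\alpha_{n-1})\frac{n-n_i}{n-1}\ \ge\ 1-\frac{n-n_i}{\lambda+n-1}=\rho_S(v_i).\qquad∎$$

By Lemma 4, this decoder has distortion at most $\sum_v\pi_v-G_S(P)$. Choosing the best $S$ and applying Lemma 1 proves Theorem 1. ∎

### E. Proof of Theorem 2: Converse

Let $Q_v$ be the output distribution when the input is uniform on the node $v$. Let TV denote total variation distance.

**Lemma 5.** *Suppose that $Q$ is $\epsilon'$-DP and that $\mathrm{TV}(Q_v,Q_{v'})\ge\delta>0$ for all pairs of siblings $v,v'$. Then $e^{\epsilon'}\ge\Lambda_K\big((1-1/B)\delta\big)$.*

*Proof.* Let $q(y|x)$ and $q_v(y)$ be densities with respect to a common measure. For each output $y$, rank the $B$ children of every internal node in increasing order of $q_v(y)$, breaking ties by index. Give the child $v$ of rank $k$ the label $U_v(y)=(2k-B-1)/B$. For the children of any one node,
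$$\frac1B\sum_vU_v(y)q_v(y)=\frac1{B^2}\sum_{\{v,v'\}}|q_v(y)-q_{v'}(y)|.$$
The integral of the right side over $y$ is at least $(1-1/B)\delta$.

Let $X$ be uniform on $\mathcal X$. Put $U(X,y)=\sum_jU_{v_j(X)}(y)$ and $t=K(1-1/B)\delta$. Averaging over the nodes of each level and summing over levels gives
$$\int\mathbb E_X\big[(U(X,y)-t)\,q(y|X)\big]dy\ge0.\tag{11}$$

For every fixed $y$, the $K$ labels on the path of $X$ are independent. Each is uniform on the midpoints of $B$ equal subintervals of $[-1,1]$. Hence the law of $U=U(X,y)$ does not depend on $y$.

Put $\underline q(y)=\min_xq(y|x)$. Privacy gives $\underline q\le q(\cdot|x)\le e^{\epsilon'}\underline q$ almost everywhere, and in particular $\int\underline q>0$. So (11) implies
$$e^{\epsilon'}\,\mathbb E(U-t)_+\ge\mathbb E(t-U)_+=t+\mathbb E(U-t)_+ .$$
Each label can be realized as the conditional mean of $V_j$ given the subinterval that contains it. By Jensen's inequality, $\mathbb E(U-t)_+\le\mathbb E(\sum_jV_j-t)_+$. The lemma follows. ∎

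Now fix siblings $v,v'$ at level $j$, and let $P$ be uniform on $v\cup v'$. Binary randomized response between one symbol of $v$ and one of $v'$ shows that
$$D^*(P,\epsilon)\le p+K-j.$$

Consider any decoder for $Q$. It errs at level $j$ with probability at least $\frac12(1-\mathrm{TV}(Q_v,Q_{v'}))$. If $j<K$, each child $c$ of $v$ or $v'$ has probability $1/(2B)$. So for any fixed input $x_0$,
$$\Pr\{\hat X\in v_{j+1}(X)\}\le\frac{e^{\epsilon'}}{2B}\sum_c\Pr\{\hat X\in c\mid X=x_0\}\le\frac{e^{\epsilon'}}{2B}.$$
An error at level $j+1$ is also an error at every deeper level. Hence
$$D(P,Q)\ge\frac{1-\mathrm{TV}(Q_v,Q_{v'})}2+(K-j)\Big(1-\frac{e^{\epsilon'}}{2B}\Big).$$
The hypothesis now gives $\mathrm{TV}(Q_v,Q_{v'})\ge\tau-2\eta-(K-1)e^{\epsilon'}/B$, and Lemma 5 yields (2).

For the limit, Theorem 1 lets us restrict attention to $\epsilon'\le\Gamma_K(\epsilon)$. With $\eta=0$, we then have $\sigma\to\tau$ uniformly as $B\to\infty$. Continuity of $\Lambda_K$ finishes the proof. ∎

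### F. Proof of Corollary 1

Composing a mechanism with its best decoder for $P$ does not increase leakage, so $\epsilon_0\le\epsilon^{\rm dec}$. The identity decoder gives $\epsilon^{\rm dec}\le\epsilon^*$. If $\epsilon_0>0$, Theorem 1 with $K=1$ gives $\epsilon^{\rm dec}\le2\epsilon_0$. If $\epsilon_0=0$, a constant mechanism suffices.

If $P$ is uniform on $\{x,x'\}$, then $D(P,Q)\le D$ holds exactly when $\mathrm{TV}(Q(\cdot|x),Q(\cdot|x'))\ge1-2D$. Under $\epsilon$-DP the largest possible value of this distance is $\tanh(\epsilon/2)$, so $\epsilon_0=\log\frac{1-D}D$. The set $\mathcal P_M$ is of Class I, and the value of $\epsilon^*$ is [1, Theorem 1], recalled in Section I. Finally, Lemma 5 with $K=1$ gives
$$\epsilon^{\rm dec}(\mathcal P_M,D)\ge2\log\frac{1+\sigma}{1-\sigma},\qquad\sigma=\Big(1-\frac1M\Big)(1-2D).\tag{12}$$
This bound tends to $2\epsilon_0$. ∎

### G. Proof of Theorem 3: Unknown sources

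*(a)* For each record, form an estimate $\hat P\in\mathbb R^{\mathcal X}$ from the other $N-1$ reports. Decode the record with the codebook that maximizes the linear function $G_S(\hat P)$. This codebook is independent of the record and its report. By Lemmas 1 and 4, the excess distortion is at most
$$2\,\mathbb E\max_S|G_S(\hat P-P)|.$$

To construct $\hat P$, let $\nu_x$ be the probability that $H=\{x\}$ under i.i.d. uniform weights, with $H$ as in Remark 1. For small $\delta>0$, this event occurs whenever the weights on the path of $x$ lie in $(p-\delta,p)$ and all other weights exceed $p+K\delta$. So $\nu_x>0$.

Under the source $P$, the same event has probability $\nu_x(a+bP_x)$. Its empirical frequency therefore gives an unbiased estimate of $P_x$, with standard deviation at most $1/(2b\nu_x\sqrt{N-1})$. This proves the general bound.

For Hamming distortion with $K=1$, use instead $\Pr\{x\in H\}=p+\tau P_x$. Hoeffding's lemma and the usual maximal inequality give
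$$\mathbb E\|\hat P-P\|_\infty\le\frac1\tau\sqrt{\frac{\log(2M)}{2(N-1)}}.$$
Moreover, $|G_S(\hat P-P)|\le\frac{\lambda|S|}{|S|+\lambda-1}\|\hat P-P\|_\infty\le\lambda\|\hat P-P\|_\infty$. This yields the stated constant.

*(b)* Define a single-record mechanism $Q$ as follows. It draws the public randomness and a uniform index $i$, applies the $i$th mechanism to its input, and releases all three. It is $\epsilon'$-DP.

A decoder that knows $P$ can simulate the other $N-1$ reports, run the joint decoder, and keep coordinate $i$. Thus $D(P,Q)$ is at most the distortion per record of the scheme, and Theorem 2 applies. ∎

### H. Proof of Theorem 4: Ordered alphabets

*1) Converse.* Let $K=\lfloor\log_LM\rfloor$, which we may assume is at least 1. Embed $\{0,1\}^K$ in the alphabet by
$$x\mapsto1+\sum_{j=1}^Kx_jL^{K-j}.$$
Two siblings $v,v'$ at level $j$ have least elements at distance $\Delta=L^{K-j}$. Every point of either node is within $\Delta/(L-1)$ of that node's least element.

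Let $P$ be uniform on $v\cup v'$. Binary randomized response between the two least elements gives
$$D^*(P,\epsilon)\le p\Delta+\frac\Delta{L-1}.$$
By the triangle inequality, every real-valued decoder for a mechanism $Q$ has distortion at least
$$\frac\Delta2\big(1-\mathrm{TV}(Q_v,Q_{v'})\big)-\frac\Delta{L-1}.$$
So an $\epsilon$-universal $Q$ has $\mathrm{TV}(Q_v,Q_{v'})\ge\tau-4/(L-1)\ge\tau/2$. By Lemma 5 with $B=2$, its leakage is at least $\log\Lambda_K(\tau/4)$.

Since $\mathbb E\,e^{\theta V_j}\le e^{\theta^2/6}$, we have $\Pr\{\sum_jV_j>t\}\le e^{-3t^2/(2K)}$ for $t\ge0$. Integrating from $K\sigma$ to infinity gives
$$\mathbb E\Big(\sum_jV_j-K\sigma\Big)_+\le\frac{e^{-3K\sigma^2/2}}{3\sigma}.$$
Hence
$$\Lambda_K(\sigma)\ge1+3K\sigma^2e^{3K\sigma^2/2}\ge e^{3K\sigma^2/2}.$$
Setting $\sigma=\tau/4$ gives the lower bound. After rescaling, the same argument applies in $[0,1]$ for every $K$, so no finite leakage suffices there.

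*2) Achievability.* Randomized response with leakage $\epsilon+\log M$ replaces its input by a uniform symbol with probability $\beta=M/(\lambda M+M-1)\le1/\lambda$. Let $Q$ be any $\epsilon$-DP mechanism, and let $\bar Q$ be the average of its rows. Since $Q(\cdot|x)\ge\bar Q/\lambda$, the map
$$x\mapsto\frac{Q(\cdot|x)-\beta\bar Q}{1-\beta}$$
is a channel. Applying it to the randomized response reproduces $Q$ exactly. So randomized response with this leakage is $\epsilon$-universal. ∎

## VI. Conclusion

When the receiver may decode, knowing the source at the time of randomization saves at most half the leakage under Hamming distortion, and this is tight on large alphabets. For hierarchies of depth $K$, the exact worst-case conversion is $\epsilon\mapsto\Gamma_K(\epsilon)$. It is set by decisions between two sibling categories, and all other decisions come at no further cost. For ordered data under absolute error, the value of source knowledge is unbounded.

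We have not determined the exact value of $u(d,\epsilon)$ for a fixed finite branching, nor the leading constant in Theorem 4. It would also be useful to characterize the families of distortion measures for which $u(d,\epsilon)$ stays bounded as the alphabet grows.
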